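# A Short Proof of Identifiability in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional methods for learning a Gaussian graphical model (GGM) rest on sparsity assumptions that one would like to check from data. Soh and Tatikonda (2018) gave an algorithm that decides whether an arbitrary $p$-dimensional GGM is strongly $k$-separable, and recovers its graph if so. They handle neighbors and non-neighbors with different tests and different arguments. We show that the two tests are instances of one criterion, which is proved by looking at the second node of a path. This gives a short, self-contained proof of their theorem for the same algorithm, with no faithfulness assumption. We also prove the $k\log p$ sample bound with explicit constants, and deduce their results on bounded degree and generalized feedback vertex sets (FVSs).

## 1 Introduction

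The graph of a GGM records the non-zero entries of its precision matrix (Lauritzen, 1996). When there are fewer samples than variables, the sample covariance matrix cannot be inverted, and graph learning relies on sparsity. The usual assumption is a degree bound (Meinshausen and Bühlmann, 2006). A weaker one is that non-neighbors have small separators, so that only a few variables need to be conditioned on at a time (Castelo and Roverato, 2006; Malouche, 2009; Anandkumar et al., 2012). Soh and Tatikonda (2014, 2019) showed how to use separators in unfaithful models, where a conditional covariance may vanish through cancellation.

Soh and Tatikonda (2018), cited below as ST, asked whether sparsity can itself be verified. Their main result, Theorem 2 of ST, does this for strong $k$-separability. Its proof imports a faithfulness criterion and the treatment of non-neighbors from earlier work. For neighbors it uses a union of three families of node sets and a four-part partition of the graph. A case analysis then combines the two tests. For the sample bound, ST refer to Anandkumar et al. (2012).

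In this paper, we treat the pair $e=\{u,v\}$ as one more object that may be deleted, whether or not it is an edge. Strong separability then says that $k$ deletions disconnect $u$ from $v$. Conditioning on a node deletes it. To imitate deleting $e$, we condition on $v$ when exploring from $u$, and on $u$ when exploring from $v$. A single equivalence, Lemma 3, then shows that both tests are sound and complete for every pair. It replaces the imported result on non-neighbors, the partition and the case analysis.

The individual ingredients are known. Conditioning on each endpoint in turn is the idea of ST. Lemma 2 is a form of the faithfulness criterion of Soh and Tatikonda (2014), and its unconditional case appears in Malouche and Rajaratnam (2009). Cuts containing both nodes and edges go back to Beineke and Harary (1967), and Lemma 1 is a standard chi-square calculation. We prove all three lemmas here.

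The closest later work we know is that of Korhonen et al. (2024), who assume faithfulness. They certify a related connectivity bound by building a supergraph of the true graph and computing its connectivity. In a subroutine, they also test separation after deleting an edge by seeking a node reachable from both endpoints. They do not treat unfaithful models, finite samples or the algorithm of ST. Our contribution is to reduce that whole algorithm, and its analysis, to one criterion.

Section 2 gives the preliminaries, and Section 3 treats bounded degree as a first illustration. Section 4 proves the main theorem. Section 5 applies it to generalized FVSs, and Section 6 concludes.

## 2 Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$ be indexed by $V=\{1,\dots,p\}$, where $p\ge2$ and $\Sigma$ is positive definite. Let $\Omega=\Sigma^{-1}$. The graph $G=(V,E)$ joins distinct nodes $u,v$ when $\Omega_{uv}\neq0$. We write $N(u)$ for the set of neighbors of $u$, and $G-T$ for the graph left after deleting $T$. Paths do not repeat nodes, and $k\geq1$ is an integer.

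For $T\subset V$, let $T^c=V\setminus T$. The covariance matrix of $X_{T^c}$ given $X_T$ is denoted by $\Sigma_{T^c\mid T}$, and its entries by $\Sigma(u,v\mid T)$. The density of $X$ is proportional to $\exp(-x^\top\Omega x/2)$. Fixing $x_T$ leaves a quadratic in $x_{T^c}$ whose matrix is the principal submatrix $\Omega_{T^c}$, so
$$\Sigma_{T^c\mid T}=(\Omega_{T^c})^{-1}.\tag{1}$$
The algorithms below use $\Sigma$ only to ask which conditional covariances vanish.

### 2.1 Sample Analysis

This subsection is needed only for the corollaries. Given $n$ independent samples, let $x_w\in\mathbb R^n$ list the observations of $X_w$. Let $P_T$ be the projection onto the orthogonal complement of $\operatorname{span}\{x_w:w\in T\}$. The estimator used by ST is
$$\widehat\Sigma(u,v\mid T)=\frac{x_u^\top P_Tx_v}{n-|T|}.$$

Call $\beta>0$ a *margin* for a family $\mathcal T$ of node sets if every non-zero $\Sigma(u,v\mid T)$ with $T\in\mathcal T$ and $u\ne v$ has absolute value at least $\beta$. We declare $\Sigma(u,v\mid T)$ to be zero when $|\widehat\Sigma(u,v\mid T)|<\beta/2$. With $\nu=\max_w\Sigma_{ww}$ and $0<\epsilon<1$, put
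$$n(q)=q+\frac{16\nu^2+8\beta\nu}{\beta^2}\Big((q+2)\log p+\log\frac2\epsilon\Big).$$

**Lemma 1.** *Let $\beta$ be a margin for a family $\mathcal T$ of sets of size at most $q$. If $n\ge n(q)$, then with probability at least $1-\epsilon$ all decisions with $T\in\mathcal T$ are correct.*

*Proof.* Fix $u,v,T$, and put $m=n-|T|$ and $s_\pm=\operatorname{Var}(X_u\pm X_v\mid X_T)$. Given $(x_w)_{w\in T}$, the vector $x_u\pm x_v$ is an element of their span plus $\mathcal N(0,s_\pm I_n)$ noise. Since $P_T$ has rank $m$ almost surely, $\|P_T(x_u\pm x_v)\|^2=ms_\pm Q_\pm$ with $mQ_\pm\sim\chi^2_m$. By polarization,
$$\widehat\Sigma(u,v\mid T)-\Sigma(u,v\mid T)=\tfrac14\big(s_+(Q_+-1)-s_-(Q_--1)\big).$$
As $s_++s_-\le4\nu$, the decision is correct whenever both $|Q_\pm-1|$ are less than $t=\beta/(2\nu)$.

The Chernoff bounds for $mQ\sim\chi^2_m$ are
$$\mathbb P(Q\ge1+t)\le e^{-m(t-\log(1+t))/2},\qquad \mathbb P(Q\le1-t)\le e^{-mt^2/4}.$$
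Both are at most $e^{-mt^2/(4+4t)}$, because $t-\log(1+t)=\int_0^t\frac{y}{1+y}\,dy\ge\frac{t^2}{2+2t}$. There are at most $p^{q+2}/2$ choices of $\{u,v\}$ and $T$, each with four tail events. The probability of any error is therefore at most
$$2p^{q+2}\exp\Big(-\frac{(n-q)\beta^2}{16\nu^2+8\beta\nu}\Big)\le\epsilon.\qquad\square$$

No conditional covariance exceeds $\nu$ in absolute value, so $\beta\le\nu$ unless the margin condition is vacuous. Also, $\nu$ is at most the largest eigenvalue $\lambda_{\max}$ of $\Sigma$. For $q\ge 1$ this gives the rate stated by ST:
$$n(q)=O\Big(\frac{\lambda_{\max}^2+\beta\lambda_{\max}}{\beta^2}\big(q\log p+\log\epsilon^{-1}\big)\Big).$$

ST define $\beta$ using conditioning sets of one fixed size, while their displayed formulas also search smaller sets. Example 1 below shows that the two ranges must agree. We cover both ways of making them agree:

* **(a)** The algorithm conditions on sets of size at most $q$, and $\beta$ is a margin for these sets.
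* **(b)** The algorithm conditions only on sets of size exactly $q$, and $\beta$ is a margin for these sets. This is the $\beta$ of ST, whose definition requires $q\le p-2$.

### 2.2 Connected Components under Conditioning

Let $\bar G_T$ be the graph on $T^c$ that joins distinct nodes $u,v$ when $\Sigma(u,v\mid T)\ne0$. For $w\notin T$, let $C(w\mid T)$ be the node set of the component of $w$ in $\bar G_T$.

**Lemma 2.** *The set $C(w\mid T)$ is the component of $w$ in $G-T$.*

*Proof.* The components of the graph of a symmetric matrix form the finest partition for which the matrix is block diagonal. A matrix and its inverse are block diagonal for the same partitions. By (1), $\bar G_T$ and $G-T$ are the graphs of mutually inverse matrices. $\square$

ST call a relation $\Sigma(u,v\mid T)=0$ *faithful* if $T$ separates $u$ from $v$ in $G$. By Lemma 2, the relation holds and is faithful exactly when $v\notin C(u\mid T)$, which is how their algorithms test it.

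## 3 Degree Bounded GGMs

For each node $u$, Algorithm 1 of ST collects the sets $S\subseteq V\setminus\{u\}$ with $|S|\le k$ and $C(u\mid S)=\{u\}$. It accepts if every node has such a set. It then reports the intersection of the sets collected for $u$ as the neighborhood of $u$.

**Theorem 1** (ST, Theorem 1). *This procedure accepts exactly when $G$ has maximum degree at most $k$, and in that case it recovers $G$.*

*Proof.* By Lemma 2, $C(u\mid S)=\{u\}$ means $N(u)\subseteq S$. Such a set of size at most $k$ exists exactly when $|N(u)|\le k$, and the intersection of all of them is then $N(u)$. $\square$

**Corollary 1.** *Under (a) or (b) with $q=k$, the output from $n\ge n(k)$ samples is correct with probability at least $1-\epsilon$.*

*Proof.* If $|N(u)|\le k\le p-2$, then $N(u)$ extends to a $k$-subset of $V\setminus\{u\}$ avoiding any prescribed non-neighbor. So restricting the search to size $k$ does not change the output. Now apply Lemma 1. $\square$

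## 4 Strongly $k$-separable GGMs

**Definition 1.** Let $\delta_{uv}$ be $1$ if $u,v$ are neighbors and $0$ otherwise. The pair $u,v$ is *strongly $k$-separable* if some set of at most $k-\delta_{uv}$ other nodes meets every $u$–$v$ path of length at least two. A graph is strongly $k$-separable if all its pairs are.

ST write the size as exactly $k-\delta_{uv}$. This is equivalent for $p\ge k+2$, since separators can be enlarged. For smaller $p$, "at most" is the reading their algorithm uses.

Fix a pair $e=\{u,v\}$, adjacent or not.

**Definition 2.** A *candidate* for $e$ is a subset $Z$ of $(V\setminus\{u,v\})\cup\{e\}$, where $e$ counts as one element. It is a *cut* if $G-Z$ has no $u$–$v$ path. Here deleting $e$ removes the edge, if present, and keeps its endpoints.

Let $Z_u$ and $Z_v$ be the node sets obtained from $Z$ by replacing $e$ with $u$ and with $v$, respectively. Both have size $|Z|$, and both equal $Z$ if $e\notin Z$.

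**Lemma 3.** *A candidate $Z$ is a cut if and only if*
$$C(u\mid Z_v)\cap C(v\mid Z_u)=\emptyset.\tag{2}$$

*Proof.* By Lemma 2, these sets are the components of $u$ in $G-Z_v$ and of $v$ in $G-Z_u$. Both graphs are subgraphs of $G-Z$, so a common node connects $u$ to $v$ in $G-Z$.

Conversely, let $w$ be the second node of a path from $u$ to $v$ in $G-Z$. The part from $w$ to $v$ avoids $u$, so it lies in $G-Z_u$. The edge $\{u,w\}$ lies in $G-Z_v$, because $w=v$ is possible only when $e\notin Z$. Thus $w$ belongs to both components. $\square$

This leads to the following procedure.

> **Algorithm A.** Identifying a strongly $k$-separable GGM.
>
> **Input:** $\Sigma$ and $k$.
>
> 1. For each pair $e$, let $\mathcal Z_e$ be the family of candidates of size at most $k$ that satisfy (2).
> 2. If some $\mathcal Z_e$ is empty, reject.
> 3. Otherwise accept, and output $\widehat E=\{e: e\in Z\text{ for every }Z\in\mathcal Z_e\}$.

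**Theorem 2** (ST, Theorem 2). *For every GGM, Algorithm A accepts exactly when $G$ is strongly $k$-separable, and in that case $\widehat E=E$.*

*Proof.* By Lemma 3, $\mathcal Z_e$ consists of the cuts of size at most $k$. If $e$ is an edge, it belongs to every cut. If it is not, it can be dropped from any cut. Hence $\mathcal Z_e$ is non-empty exactly when the pair satisfies Definition 1, and in that case all its members contain $e$ exactly when $e\in E$. $\square$

To see that this is the theorem as ST state it, we unfold their notation. Their Algorithm 2 labels $u,v$ as non-neighbors if a family $S^{\rm sep}_k(u,v)$ is non-empty. Failing that, it labels them as neighbors if a family $\Lambda^k_0(u,v)$ is non-empty. It accepts if every pair receives a label.

**Proposition 1.** *For $S\subseteq V\setminus\{u,v\}$,*
$$S\in S^{\rm sep}_k(u,v)\iff S\in\mathcal Z_e,\qquad S\in\Lambda_0^k(u,v)\iff S\cup\{e\}\in\mathcal Z_e.$$
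*Thus Algorithm A and Algorithm 2 of ST reach the same verdict and, on acceptance, output the same edges. This holds with exact or estimated conditional covariances.*

*Proof.* The first family is defined by $|S|\le k$ and $v\notin C(u\mid S)$. The latter condition is (2) for $Z=S$.

For the second family, let $|S|\le k-1$ and $R=V\setminus(S\cup\{u,v\})$. Consider the subsets
$$A=C(u\mid S\cup\{v\})\setminus\{u\},\qquad B=C(v\mid S\cup\{u\})\setminus\{v\}$$
of $R$. ST define $\Lambda_0^k=\Lambda_1^k\cup\Lambda_2^k\cup\Lambda_3^k$. Membership in $\Lambda_1^k$ means that $A$ and $B$ are disjoint proper subsets of $R$. Membership in $\Lambda_2^k$ means $B=\emptyset$, and membership in $\Lambda_3^k$ means $A=\emptyset$. Two disjoint non-empty subsets are automatically proper, so membership in the union says just that $A\cap B=\emptyset$. This is (2) for $Z=S\cup\{e\}$. $\square$

**Corollary 2.** *Under (a) or (b) with $q=k$, let $n\ge n(k)$. With probability at least $1-\epsilon$, Algorithm A correctly decides whether $G$ is strongly $k$-separable, and outputs $\widehat E=E$ if it is.*

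*Proof.* If $k\le p-2$, any cut of size at most $k$ can be enlarged to size $k$ by adding nodes. This does not affect whether it contains $e$, so restricting the search to $|Z|=k$ does not change the output. Test (2) conditions only on sets of size $|Z|$. Now apply Lemma 1 and Theorem 2. $\square$

**Example 1.** A margin for sets of size $k$ does not suffice if smaller sets are also searched. Take $p=14$ and $k=12$. Let $M$ be the adjacency matrix of a perfect matching and $J$ the all-ones matrix, and set
$$\Omega=3I-M+J,\qquad\text{so that}\qquad\Sigma=\tfrac18(3I+M)-\tfrac1{32}J.$$
The graph is $12$-regular. It is strongly $12$-separable, since $N(u)$, with $v$ replaced by $e$ if it occurs, is a cut. By (1), every non-zero $\Sigma(u,v\mid T)$ with $u\neq v$ and $|T|=12$ equals $-1/15$, so $\beta=1/15$ is a margin for these sets. However, every edge has $|\Sigma_{uv}|=1/32<\beta/2$. With probability tending to one as $n\to\infty$, the empty candidate passes the estimated test for every edge, and all edges are lost.

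For fixed $k$, Algorithm A needs $O(p^{k+2})$ arithmetic operations. We first compute the components of each $\bar G_T$ with $|T|\le k$, at cost $O(p^2)$ per set. There remain $O(p^{k+2})$ tests with $e\notin Z$, each of constant cost, and $O(p^{k+1})$ tests with $e\in Z$, each of cost $O(p)$.

## 5 GGMs with Generalized FVSs

**Definition 3.** A node set $F$ is a *$k$-generalized FVS* if $G-F$ is strongly $k$-separable.

For each $F$ of size $\ell$, run Algorithm A on the nodes of $F^c$, adding $F$ to every conditioning set. This is Algorithm 3 of ST as their proof interprets it, with the nodes of $F$ not counted against $k$.

**Theorem 3** (ST, Theorem 3). *The run for $F$ accepts exactly when $F$ is a $k$-generalized FVS, and in that case it recovers $G-F$.*

*Proof.* By (1), the GGM with covariance matrix $\Sigma_{F^c\mid F}$ has graph $G-F$, and its conditional covariances are $\Sigma(u,v\mid F\cup T)$. Apply Theorem 2 to this model. $\square$

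**Corollary 3.** *Under (a) or (b) with $q=k+\ell$, let $n\ge n(k+\ell)$. With probability at least $1-\epsilon$, all runs are correct simultaneously.*

*Proof.* Under (b) we have $k\le|F^c|-2$, so cuts in $G-F$ can be enlarged as in Corollary 2. One application of Lemma 1 covers the conditioning sets of all runs. $\square$

## 6 Conclusion

We have shown that the identifiability of strongly $k$-separable GGMs rests on two facts. Conditioning on a node set reveals the components left by its deletion, and conditioning on each endpoint in turn stands in for deleting an edge. Together they give one test for all pairs, so the algorithm of Soh and Tatikonda checks the definition of strong separability directly. The results on bounded degree and generalized FVSs follow from the same facts, and one chi-square estimate gives all three sample bounds.
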